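\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\ghat}{\widehat g}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Price}{\operatorname{Price}_\beta}

\title{Groupwise Distortion from Partially Observed Group Memberships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
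\maketitle

\begin{abstract}
Brodkey, Tamez, and Roth show that a personalized policy learned from pairwise comparisons can give each of many overlapping groups the distortion that is optimal for a single population. Their learner sees every membership of every training user. We ask what is lost when each training user answers only $r$ membership questions, so that the data describe intersections of at most $r$ groups. Suppose nobody belongs to more than $\Delta$ groups. With one question, the optimal distortion grows by a factor of exactly $\Delta$. A second question lowers the factor to $\Theta(\sqrt\Delta)$. For $2\le r<\Delta$ it is $1+\Theta(\sqrt\Delta/r)\,e^{-\Theta(r^2/\Delta)}$, uniformly in the Bradley--Terry temperature. The loss therefore vanishes once $r$ is large compared with $\sqrt\Delta$, but is zero only when $r\ge\Delta$. Our algorithm replaces the sleeping-experts mixture with a rule based on ranks in a random ordering of the groups. We also show that the optimal factor requires a number of users exponential in $r$. With $K$ arbitrary groups and polynomially many users, the factor for $2\le r\le K$ is $\sqrt{K/r}$, up to a logarithmic term.
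\end{abstract}

\section{Introduction}
Pairwise comparisons from a heterogeneous population do not determine which response has the highest average utility. G\"olz, Haghtalab, and Yang (GHY)~\citep{ghy} quantify the resulting loss by \emph{distortion}, the ratio of the best achievable welfare to the welfare obtained. If each user makes one Bradley--Terry comparison at inverse temperature $\beta$, the optimal worst-case distortion is
\[
D_\beta:=\frac\beta2\,\frac{e^\beta+1}{e^\beta-1},
\]
and Nash learning from human feedback (NLHF) attains it. Brodkey, Tamez, and Roth (BTR)~\citep{btr} obtain this factor on $K$ overlapping groups at once. Their algorithm, GLHF, trains one specialist per group and serves each user a weighted mixture of the specialists for that user's groups.

To form this mixture during training, GLHF needs the user's complete list of memberships. Preference data can be much coarser. Communities may run separate surveys, a pollster may publish only two-way tables, or annotators may answer only a few questions about themselves. A deployed assistant may still know its own user's full profile. Can such data train a policy that protects every group? The guarantee refers only to single groups, but the decisions concern users who belong to many of them.

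\subsection{Our model and contribution}
We limit the learner in BTR's model to $r$ yes-or-no membership questions per training user. The deployed policy sees all memberships. Each user belongs to at most $\Delta$ groups, and $\Delta=K$ places no restriction on overlap. The \emph{price} of the question limit is the best simultaneous groupwise distortion, divided by $D_\beta$.

\paragraph{One question versus two.}
Averaging separately trained NLHF lotteries over a user's groups has price at most $\Delta$. With one question, no method does better. With two, the price lies between $\frac12\sqrt\Delta$ and $\sqrt{2\Delta}+1$.

\paragraph{The full tradeoff.}
For every $\beta$, Theorem~\ref{thm:main} gives the following values, with universal constants:
\[
\begin{array}{c|cccc}
\text{questions}&r=1&2\le r\le\sqrt\Delta&\sqrt\Delta\le r<\Delta&r\ge\Delta\\\hline
\text{price}&\Delta&\Theta(\sqrt\Delta/r)&1+\Theta(1)\,e^{-\Theta(r^2/\Delta)}&1
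\end{array}
\]
The upper bounds use uniformly random questions and pairs and do not require knowing $\beta$. The lower bounds allow adaptive queries. They hold even if the learner is given the joint distribution of memberships and the exact preference margins in every intersection of at most $r$ groups.

\paragraph{Limited numbers of users.}
The table describes the limit of unlimited data. Our general finite-sample bound contains a factor $K^r$, and Theorem~\ref{thm:budget} shows that exponential dependence on $r$ is necessary. It also gives a learner with price $O(\sqrt{K/r})$ whose sample bound is polynomial for every $r\ge2$.

\paragraph{Connections to prior work.}
The threshold $\sqrt\Delta$ has the same source as the one in approximate inclusion--exclusion~\citep{ln}, namely approximation by low-degree polynomials. The main difficulty is to reduce groupwise welfare to a question about one polynomial in one variable. A sleeping-experts mixture divides by a sum of group weights, and those weights can differ by arbitrarily large factors. We use the weights only to draw an ordering of the groups and then work with ranks, which lie between $0$ and $\Delta-1$ regardless of the weights. Section~\ref{sec:related} discusses related work.

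\section{Preliminaries}
\paragraph{Users, policies, and welfare.}
The alternatives are $\A=\{1,\ldots,m\}$, with $m\ge2$. A user is a random pair $(S,U)$, consisting of a membership set $S\subseteq[K]$ and a utility vector $U\in[0,1]^m$, with an arbitrary joint law. We assume $p_k:=\Pr(k\in S)>0$ for each $k$, and $|S|\le\Delta$ for a known $\Delta\in\{2,\ldots,K\}$. We allow $S=\emptyset$. Adding a universal group restores BTR's coverage assumption, reveals nothing, and raises $\Delta$ by one.

A lottery is a distribution on $\A$. Given a full-support reference $\piref$ and a radius $\tau\ge0$, the feasible lotteries form the convex set $\B_\tau:=\{q:\KL(q\|\piref)\le\tau\}$. A policy $\pi$ maps membership sets to $\B_\tau$. The welfare of group $k$ and its benchmark are
\[
W_k(\pi):=\E[\pi(S)^\top U\mid k\in S],\qquad W_k^\star:=\max_{q\in\B_\tau}W_k(q).
\]

\paragraph{Comparisons.}
Let $f(t):=\tanh(\beta t/2)$, so that $D_\beta=\beta/(2f(1))$. A user's margin matrix is $M^U_{ab}:=f(U(a)-U(b))$. When shown $\{a,b\}$, the user chooses $a$ with probability $(1+M^U_{ab})/2$. This is the individual Bradley--Terry model. We use GHY's linearization:
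\begin{equation}
f(u-v)\ge f(1)\,u-\tfrac\beta2\,v,\qquad u,v\in[0,1].
\label{eq:lin}
\end{equation}
It follows from oddness of $f$ and the bounds $f(1)t\le f(t)\le\beta t/2$ on $[0,1]$.

\paragraph{Training data.}
An \emph{$r$-question learner} meets $T$ independent users. It asks each for one comparison and at most $r$ answers of the form ``is $j\in S$?''. Its queries may be randomized and adaptive, and may come in any order. It then returns a policy $\pihat$.

\begin{definition}[Price of the question limit]
$\Price(\Delta,r)$ is the infimum of the numbers $\Gamma>0$ with the following property. For all $K\ge\Delta$, $m$, $\piref$, and $\tau$, there are $r$-question learners, one for each $T$, such that
\[
\liminf_{T\to\infty}\E[W_k(\pihat)]\ge\frac{W_k^\star}{\Gamma D_\beta}
\]
for every population with $|S|\le\Delta$ and every group $k$.
\end{definition}

\begin{example}[Separate surveys can leave the learner guessing]
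Let $m=K=\Delta$, let all lotteries be feasible, and let utilities be zero or one. One unit of users belongs to all groups, two units belong to each single group, and $K-1$ units belong to none. Fix a hidden index $k$. Users in all groups or in none value only alternative $k$. Users only in group $k$ value nothing. Of the users only in group $j\ne k$, half value only $j$ and half value everything except $k$. Neither the margins within a group nor the population margins depend on $k$. Yet group $k$ obtains welfare only when the users in all groups are served alternative $k$.
\end{example}

\section{Welfare guarantees with few membership questions}

\begin{theorem}[The price of partial memberships]
\label{thm:main}
There are universal constants $c,C>0$ such that, for all $\beta>0$ and $\Delta\ge2$:
\begin{enumerate}
\item $\Price(\Delta,1)=\Delta$.
\item $\frac12\sqrt\Delta\le\Price(\Delta,2)\le\sqrt{2\Delta}+1$.
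\item For $2\le r<\Delta$,
\[
c\,\frac{\sqrt\Delta}{r}\,e^{-Cr^2/\Delta}\le\Price(\Delta,r)-1\le C\,\frac{\sqrt\Delta}{r}\,e^{-cr^2/\Delta}.
\]
\item For $r\ge\Delta$, $\Price(\Delta,r)=1$.
\end{enumerate}
\end{theorem}

Both directions reduce to extremal problems for polynomials of degree $r-1$.

\paragraph{From a polynomial to a learner.}
Let $r\le\Delta$. A \emph{profile} is a polynomial $g$ of degree at most $r-1$ with $g(0)=1$. It is \emph{unsigned} if $g(0)\ge g(1)\ge\cdots\ge g(\Delta-1)\ge0$, and \emph{signed} otherwise. Its serving weights are
\[
w_i:=\max\{0,\ g(i),\ g(i)-g(i+1)\}\quad(0\le i\le\Delta-2),\qquad w_{\Delta-1}:=\max\{0,g(\Delta-1)\}.
\]
Its \emph{cost} is $\Gamma:=\sum_iw_i$ if it is unsigned and $\Gamma:=1+\sum_iw_i$ if it is signed. For an unsigned profile, $w_i=g(i)$.

\begin{theorem}[Simultaneous welfare from a profile]
\label{thm:upper}
Fix a profile of cost $\Gamma$, let $\delta\in(0,1)$, and put $H:=\tau+\log(Km/\delta)$. Algorithm~\ref{alg} is an $r$-question learner. With probability at least $1-\delta$, its output satisfies, for every group $k$,
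\begin{equation}
W_k(\pihat)\ge\frac{W_k^\star}{\Gamma D_\beta}-\frac{6m^2V}{\beta p_k}\sqrt{\frac HT}.
\label{eq:upper}
\end{equation}
The scale $V$, defined in \eqref{eq:V}, is at most $7K^r$.
\end{theorem}

\begin{lemma}[Profiles of low cost]
\label{lem:profiles}
There are profiles of cost $\Delta$ for $r=1$, cost at most $\sqrt{2\Delta}+1$ for $r=2$, and cost $1$ for $r=\Delta$. For $2\le r\le\Delta$, there is a profile of cost at most $9+45\sqrt\Delta/r$. For $12\sqrt\Delta\le r\le\Delta$, there is one of cost at most $1+18e^{-c_1r^2/\Delta}$, where $c_1>0$ is universal.
\end{lemma}

Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:poly} constructs the profiles.

\subsection{Why the price cannot be lowered}
A user in $s$ groups with conflicting demands can be served each group's choice a $1/s$ fraction of the time. The lower bound depends on how well low-order moments determine the mean of this fraction. Define
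\[
E_d:=\min_{\deg p\le d}\ \max_{s\in\{1,\ldots,\Delta\}}\left|\frac1s-p(s)\right|,
\qquad
\theta_h:=\frac{hf(1)}{f(h)}\quad(0<h\le1).
\]
Note that $\theta_h\le1$ and that $\theta_h\to1/D_\beta$ as $h\downarrow0$.

\begin{proposition}[Indistinguishable populations]
\label{prop:lower}
Let $K=\Delta$, and fix integers $d\ge0$ and $N\ge1$ and a number $h\in(0,1]$. Take $m=KN$, a uniform reference, and $\tau=\log m$. There is a finite family of populations, each with a designated group $k$ satisfying $p_kW_k^\star\ge f(h)/(8Kf(1))$, such that every $r$-question learner with $T$ users has
\begin{equation}
\frac{\E[W_k(\pihat)]}{W_k^\star}\le\theta_h(1-2E_d)+\frac1N+(K+1)T\zeta
\label{eq:lower}
\end{equation}
on some member of the family. If $r\le d+1$, this holds with $\zeta=0$. If $1\le d<r\le(K-1)/64$, it holds with $\zeta=C_1r^{3/2}e^{-d^2/(1156r)}$ for a universal $C_1$.
\end{proposition}

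\begin{lemma}[Approximating $1/s$]
\label{lem:recip}
We have $1-2E_0=1/\Delta$, $1-2E_1\le2/\sqrt\Delta$, and $1-2E_{r-1}\le4r/\sqrt\Delta$ for all $r\ge1$. If $\sqrt\Delta/8\le r<\Delta$, then $E_{r-1}\ge\frac13e^{-C_2r^2/\Delta}$ for a universal $C_2$.
\end{lemma}

Appendices~\ref{app:lower} and~\ref{app:poly} prove these statements.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Welfare is nonnegative, so Theorem~\ref{thm:upper} with $\delta=1/T$ bounds the price by the cost of any profile. If $r>\Delta$, the learner asks only $\Delta$ questions.

Conversely, apply Proposition~\ref{prop:lower} with $d=r-1$. The family is finite, so one member satisfies \eqref{eq:lower} for infinitely many $T$. Letting $h\downarrow0$ and $N\to\infty$ gives
\[
\Price(\Delta,r)\ge\frac1{1-2E_{r-1}}\ge1+2E_{r-1}.
\]
Parts 1, 2, and 4 now follow from Lemmas~\ref{lem:profiles} and~\ref{lem:recip}.

For part 3, put $x=r/\sqrt\Delta$. The quantity $\Price(\Delta,r)-1$ is at most $8+45/x\le141/x$ when $x\le12$, and at most $18e^{-c_1x^2}$ when $x\ge12$. It is at least $1/(4x)-1\ge1/(8x)$ when $x\le1/8$, and at least $\frac23e^{-C_2x^2}\ge e^{-C_2x^2}/(12x)$ when $x\ge1/8$. Since $xe^{-c_1x^2/2}$ is bounded, these estimates give the claim.
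\end{proof}

\subsection{Beyond unlimited data: trading questions for users}

\begin{theorem}[Finite budgets]
\label{thm:budget}
Let $\Delta=K$ and $2\le r\le K$.
\begin{enumerate}
\item Some profile gives \eqref{eq:upper} with $\Gamma\le8\sqrt{K/r}$ and $V\le K$.
\item Let $m=K\lceil D_\beta K\rceil$, with a uniform reference and $\tau=\log m$. For every $r$-question learner with $T$ users, there are a population and a group with $p_kW_k^\star\ge1/(32K)$ and
\[
\frac{\E[W_k(\pihat)]}{W_k^\star}\le\frac{C_3}{D_\beta}\sqrt{\frac{r\log(D_\beta KT)}{K}},
\]
where $C_3$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:budget} constructs the profile for part 1. For part 2, use Proposition~\ref{prop:lower} with $N=\lceil D_\beta K\rceil$ and $h=\min\{1,1/\beta\}$. Then $f(h)\ge\beta h/4$, so $\theta_h\le2/D_\beta$. Also $f(h)/f(1)\ge1/4$.

Suppose $r\le(K-1)/64$. Choose $d=\lceil C'\sqrt{r\log(D_\beta KT)}\rceil$, with the universal constant $C'$ large enough that $(K+1)T\zeta\le1/(D_\beta K)$. By Lemma~\ref{lem:recip}, the right side of \eqref{eq:lower} is at most $D_\beta^{-1}\bigl(8(d+1)/\sqrt K+2/K\bigr)$, as required. If $r>(K-1)/64$, take $d=K-1$. Then $\zeta=0$ and the right side is at most $3/D_\beta$, which suffices because $r/K\ge1/128$.
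\end{proof}

For fixed $\beta$, BTR's guarantee with full memberships comes within any constant factor above $D_\beta$ on these groups using $\mathrm{poly}(K)$ users. With that many users, a constant price requires $r=\Omega(K/\log K)$. Reaching the price $O(\sqrt K/r)$ of Theorem~\ref{thm:main} requires $T\ge e^{\Omega(r)}/(D_\beta K)$. We have not optimized the dependence of \eqref{eq:upper} on $m$ and $p_k$, which is worse than that of GLHF.

\section{Learning with ranked specialists}
As in GLHF, each group has a weight $\mu_k>0$ and a specialist lottery $q_k\in\B_\tau$. We change how the specialists are combined and how they are scored.

\paragraph{The ordering and the policy.}
Draw independent exponential clocks with rates $\mu_1,\ldots,\mu_K$, and write $j\prec k$ if clock $j$ rings first. The rank of $j\in S$ is $\rk_S(j):=|\{l\in S:l\prec j\}|$. The current policy is
\begin{equation}
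\pi(S):=\frac1\Gamma\sum_{j\in S}w_{\rk_S(j)}\,q_j+\Bigl(1-\frac1\Gamma\sum_{j\in S}w_{\rk_S(j)}\Bigr)\piref.
\label{eq:policy}
\end{equation}
This is a convex combination of feasible lotteries. If $g$ vanishes on $1,\ldots,\Delta-1$, it serves the user's first-ranked specialist. Its average over the ordering is then the usual sleeping-experts mixture $\sum_{j\in S}\mu_jq_j/\sum_{j\in S}\mu_j$.

\paragraph{The scoring matrix.}
In general, $r$ memberships do not suffice to estimate margins against \eqref{eq:policy}. We instead score group $k$ against the combination $\sum_jA^g_{kj}(S)q_j$, where
\begin{equation}
A^g_{kj}(S):=\begin{cases}
g(\rk_S(k)),&j=k\in S,\\
g(\rk_S(j))-g(\rk_S(j)+1),&j,k\in S\text{ and }j\prec k,\\
0,&\text{otherwise.}
\end{cases}
\label{eq:kernel}
\end{equation}
To estimate this matrix, expand $g$ in the binomial basis and rescale its coefficients:
\[
g(i)=\sum_{l=0}^{r-1}\gamma_l\binom il,
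\qquad
\ghat(i):=\sum_{l=0}^{r-1}\gamma_l\,\frac{\binom K{l+1}}{\binom r{l+1}}\binom il .
\]
The estimator applies \eqref{eq:kernel} to $\ghat$ and the observed memberships. Its scale, which does not depend on the ordering, is
\begin{equation}
V:=\frac1\Gamma\max_{|S|\le r}\max_k\sum_j|A^{\ghat}_{kj}(S)|.
\label{eq:V}
\end{equation}

\paragraph{Negative entries.}
A signed profile can put negative weight on a specialist, and then \eqref{eq:lin} points the wrong way. In that case we compare alternatives through their margins against the reference. For an antisymmetric matrix $M$, define
\[
\mathcal R(M)_{ab}:=\begin{cases}M_{ab},&g\text{ unsigned},\\(M\piref)_a-(M\piref)_b,&g\text{ signed}.\end{cases}
\]
The map $\mathcal R$ is linear and its values are antisymmetric.

\begin{algorithm}[htbp]
\caption{Ranked specialists}
\label{alg}
\begin{algorithmic}[1]
\Require $T$, $K$, $\Delta$, $r$, profile $g$, reference $\piref$, radius $\tau$
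\State Set $B=\binom m2\Gamma V$, $\alpha=B^{-1}\sqrt{2(\log K)/T}$, and $\eta=B^{-1}\sqrt{2\tau/T}$.
\State Initialize $\mu_{1,k}=1/K$ and $q_{1,k}=\piref$ for all $k$.
\For{$t=1,\ldots,T$}
\State Draw an ordering $\prec_t$ with rates $\mu_t$, and save the policy $\pi_t$ given by \eqref{eq:policy}.
\State Ask user $t$ about a uniformly random set $I_t$ of $r$ groups, learning $S_t\cap I_t$.
\State Query a uniform pair. For winner $a$ and loser $b$, set $\widehat M_t=\binom m2(e_ae_b^\top-e_be_a^\top)$.
\State For each $k$, form the score $y_{t,k}=\sum_jA^{\ghat}_{kj}(S_t\cap I_t)\,\mathcal R(\widehat M_t)\,q_{t,j}$, using $\prec_t$.
\State Set $\mu_{t+1,k}\propto\mu_{t,k}\exp(\alpha\,q_{t,k}^\top y_{t,k})$, normalized to sum to one.
\State Set $q_{t+1,k}=\arg\min_{q\in\B_\tau}\KL(q\|z)$, for the lottery $z(a)\propto q_{t,k}(a)e^{\eta y_{t,k}(a)}$.
\EndFor
\State \Return $\pihat=\frac1T\sum_t\pi_t$.
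\end{algorithmic}
\end{algorithm}

\section{Why the welfare guarantee holds}
\label{sec:analysis}
The scoring matrix has three properties. It can be estimated from $r$ questions. On average it is reversible with respect to the group weights, which makes the weighted sum of the specialists' scores vanish. Finally, a small score against it implies high welfare under \eqref{eq:policy}.

\subsection{Three properties of the scoring matrix}

\begin{lemma}[Estimation]
\label{lem:estimate}
Fix $S$ and the ordering, and let $I$ be a uniform $r$-subset of $[K]$. For every polynomial $g$ of degree at most $r-1$, we have $\E[A^{\ghat}(S\cap I)]=A^g(S)$. For every profile, $V\le7K^r$.
\end{lemma}
\begin{proof}
Both sides of the identity are linear in $g$, so consider $g(i)=\binom il$. Then $A^g_{kk}(S)$ counts the $(l+1)$-subsets of $S$ whose last element is $k$. For $j\prec k$ in $S$, the quantity $-A^g_{kj}(S)=\binom{\rk_S(j)}{l-1}$ counts those whose last two elements are $j$ and $k$, and is zero if $l=0$. The same descriptions apply to $S\cap I$. Each counted subset lies in $I$ with probability $\binom r{l+1}/\binom K{l+1}$, which proves the identity.

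For this basis polynomial and $|S|\le r$, each row has absolute sum at most $2\binom{r-1}l\le2\binom r{l+1}$. Now let $g$ be a profile. For $0\le i<\Delta$ we have $g(i)\le w_i$ and $g(i)\ge1-\sum_{l<i}w_l$, so $|g(i)|\le\Gamma$. The coefficient $\gamma_l$ is the $l$th forward difference of $g$ at zero, so $|\gamma_l|\le2^l\Gamma$. Hence
\[
V\le\sum_{l=0}^{r-1}2^{l+1}\binom K{l+1}\le(e^2-1)K^r.\qedhere
\]
\end{proof}

\begin{lemma}[Reversibility]
\label{lem:reverse}
Fix $S$ and draw the ordering with rates $\mu$. Then $\mu_k\E[A^g_{kj}(S)]=\mu_j\E[A^g_{jk}(S)]$ for all $j,k$.
\end{lemma}
\begin{proof}
It suffices to consider distinct $j,k\in S$. Let $R$ count the other groups in $S$ that ring before both. The minimum of two independent exponential clocks is independent of which clock attains it. Thus the event $j\prec k$, which has probability $\mu_j/(\mu_j+\mu_k)$, is independent of $R$. On this event $\rk_S(j)=R$. Therefore
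\[
\mu_k\E[A^g_{kj}(S)]=\frac{\mu_j\mu_k}{\mu_j+\mu_k}\,\E[g(R)-g(R+1)],
\]
which is symmetric in $j$ and $k$.
\end{proof}

\begin{lemma}[From scores to utility]
\label{lem:utility}
Fix the ordering and the specialists, and let $\pi$ be given by \eqref{eq:policy}. For every user $(S,U)$, every $k\in S$, and every lottery $q$,
\[
\sum_jA^g_{kj}(S)\,q^\top\mathcal R(M^U)q_j\ge f(1)\,q^\top U-\frac{\beta\Gamma}2\,\pi(S)^\top U.
\]
\end{lemma}
\begin{proof}
Row $k$ of $A^g(S)$ telescopes to $g(0)=1$, and $A^g_{kj}(S)\le w_{\rk_S(j)}$ for all $j\in S$.

If $g$ is unsigned, the row is nonnegative. By \eqref{eq:lin}, the left side is at least
\[
f(1)q^\top U-\frac\beta2\sum_{j\in S}w_{\rk_S(j)}\,q_j^\top U,
\]
and the last sum is at most $\Gamma\pi(S)^\top U$.

If $g$ is signed, define
\[
\phi(a):=\sum_b\piref(b)\bigl[f(U(a)-U(b))-f(-U(b))\bigr].
\]
Then $\mathcal R(M^U)_{ab}=\phi(a)-\phi(b)$. Since $f$ is increasing and $\beta/2$-Lipschitz, $0\le\phi(a)\le\frac\beta2U(a)$. By \eqref{eq:lin}, $\phi(a)\ge f(1)U(a)-\frac\beta2\piref^\top U$. Because $\phi\ge0$, we may replace each entry of the row by its upper bound. The left side therefore equals
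\[
q^\top\phi-\sum_jA^g_{kj}(S)\,q_j^\top\phi
\ \ge\ f(1)q^\top U-\frac\beta2\Bigl(\piref+\sum_{j\in S}w_{\rk_S(j)}q_j\Bigr)^{\!\top}U.
\]
As $\Gamma=1+\sum_iw_i$, the vector in parentheses is at most $\Gamma\pi(S)$ in every coordinate.
\end{proof}

\subsection{From regret to population welfare}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The entries of $\mathcal R(\widehat M_t)$ have magnitude at most $\binom m2$, so $\|y_{t,k}\|_\infty\le B$. For $q\in\B_\tau$, the Pythagorean inequality for KL projections and Hoeffding's lemma give
\[
\KL(q\|q_{t+1,k})\le\KL(q\|q_{t,k})-\eta(q-q_{t,k})^\top y_{t,k}+\eta^2B^2/2.
\]
Summing shows that $\sum_t(q-q_{t,k})^\top y_{t,k}\le B\sqrt{2T\tau}$, which is trivial if $\tau=0$. Put $v_t:=\sum_j\mu_{t,j}\,q_{t,j}^\top y_{t,j}$. The same calculation for the weights gives $\sum_t(q_{t,k}^\top y_{t,k}-v_t)\le B\sqrt{2T\log K}$. Thus
\begin{equation}
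\sum_t\bigl(q^\top y_{t,k}-v_t\bigr)\le B\sqrt{2T}\bigl(\sqrt\tau+\sqrt{\log K}\bigr).
\label{eq:regret}
\end{equation}

Given the user, $\widehat M_t$ has mean $M^{U_t}$ and is independent of $I_t$. By Lemma~\ref{lem:estimate}, the mean of $y_{t,k}$ given the history and $\prec_t$ is
\[
\bar y_{t,k}:=\E_{(S,U)}\Bigl[\sum_jA^g_{kj}(S)\,\mathcal R(M^U)\,q_{t,j}\Bigr].
\]
Averaging also over $\prec_t$, the mean of $v_t$ given the history is
\[
\E_{(S,U)}\sum_{k,j}\mu_{t,k}\,\E_{\prec_t}[A^g_{kj}(S)]\cdot q_{t,k}^\top\mathcal R(M^U)q_{t,j}=0.
\]
Indeed, the first factor is symmetric in $(k,j)$ by Lemma~\ref{lem:reverse}, and the second is antisymmetric.

It follows that $\bar y_{t,k}(a)-y_{t,k}(a)+v_t$ is a martingale difference bounded by $3B$. Apply Azuma's inequality and a union bound over $k$ and $a$. With probability at least $1-\delta$, each of these sequences has sum at most $3B\sqrt{2T\log(Km/\delta)}$. Averaging over $a\sim q$ and adding \eqref{eq:regret} yields
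\[
\frac1T\sum_tq^\top\bar y_{t,k}\le B\sqrt{\frac2T}\Bigl(\sqrt\tau+4\sqrt{\log(Km/\delta)}\Bigr)\le6B\sqrt{\frac HT}
\]
for all $k$ and $q\in\B_\tau$. Row $k$ of $A^g(S)$ is zero when $k\notin S$. Lemma~\ref{lem:utility} therefore bounds the left side below by $p_k\bigl(f(1)W_k(q)-\frac{\beta\Gamma}2W_k(\pihat)\bigr)$. Choose $q$ optimal for group $k$, use $B\le m^2\Gamma V/2$, and rearrange.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Distortion in alignment.}
\citet{ghy} establish the factor $D_\beta$ for one population, and \citet{btr} extend it to overlapping groups with observed memberships. BTR's result covers the endpoint $r=K$ of our model. Our lower bound places GHY's two-type construction inside each of $K$ blocks of alternatives, so that their loss multiplies the loss from missing memberships. \citet{ag} bound the distortion of the Borda rule by $2D_\beta$. The Lipschitz bound on $\phi$ in Lemma~\ref{lem:utility} also appears in their argument.

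\paragraph{Learning with overlapping groups.}
Sleeping experts~\citep{fssw} underlie many multigroup algorithms~\citep{bl,th,acharya}. We take the two-level design of group weights and specialists from this work and from BTR. \citet{oko} treats, among other cases, supervised multigroup learning with a bounded number of memberships per input. These algorithms can evaluate all memberships of a training example. Limiting the attributes observed per example goes back to \citet{bd}. We know of no earlier bounds on groupwise welfare under such a limit.

\paragraph{Low-order intersections and polynomials.}
\citet{ln} show that intersections of at most $r\le\sqrt K$ events determine the probability of a union of $K$ events within a factor of order $K/r^2$. \citet{kls} study larger $r$. Our price has the same threshold, but below it equals the square root of their factor, up to constants. We use the sharp approximate degree of OR~\citep{bcwz,dw} and the indistinguishability theorem of \citet{bmtw}. Fej\'er kernels, Markov's inequality, and moment matching by duality are standard in this literature.

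\appendix
\section{The lower-bound populations}
\label{app:lower}
We use Theorem~1.2 of \citet{bmtw}: if two exchangeable distributions on $\{0,1\}^n$ agree on every $d$ coordinates and $1\le d<r\le n/64$, then their marginals on any $r$ coordinates have total variation distance at most $C_1r^{3/2}e^{-d^2/(1156r)}$. It is needed only for Theorem~\ref{thm:budget}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Membership distributions.}
There are distributions $\rho^0,\rho^1$ on $\{1,\ldots,K\}$ with equal moments up to order $d$ and
\begin{equation}
\sum_s\frac{\rho^0(s)-\rho^1(s)}s=2E_d.
\label{eq:dual}
\end{equation}
If $E_d=0$, take them equal. Otherwise, linear programming duality gives a vector $\psi$ with $\|\psi\|_1=1$ that is orthogonal to all polynomials of degree at most $d$ and has $\sum_s\psi(s)/s=E_d$. Take twice its positive and negative parts.

For $i\in\{0,1\}$, draw $s\sim\rho^i$ and then a uniform $(s-1)$-subset of $[K]\setminus\{j\}$. Let $\bar\nu^i_j$ be the law of this subset, and $\nu^i_j$ the law after adding $j$. Define the signed measure
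\[
\xi_k:=\nu^1_k-\nu^0_k-\bar\nu^1_k+\bar\nu^0_k.
\]
We claim that $\xi_k$ vanishes on $\{S:J\subseteq S\}$ whenever $|J|\le d+1$. If $k\notin J$, each barred term cancels its unbarred version. If $k\in J$, the barred terms are zero. The other two are expectations of $\binom{s-1}{|J|-1}/\binom{K-1}{|J|-1}$ and cancel by moment matching. By inclusion--exclusion, $\xi_k$ vanishes on every event that fixes at most $d+1$ memberships.

\emph{Populations.}
Split the alternatives into blocks $\A_1,\ldots,\A_K$ of size $N$, and put $\kappa:=f(h)/(8K)$. A \emph{component} $(\nu,Z,u)$ consists of users with utility vector $u\one_Z$, with mass $\kappa\nu(S)/f(u)$ on each membership set $S$. It contributes $\kappa\nu(S)(\one_Z(a)-\one_Z(b))$ to the mass-weighted margin of $a$ over $b$ at $S$.

The null population has the components $(\nu^0_j,\A_j,h)$ for $j\in[K]$. For $k\in[K]$ and $a^\circ\in\A_k$, the population $(k,a^\circ)$ replaces the $k$th of these with
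\[
(\nu^1_k,\{a^\circ\},1),\qquad(\nu^1_k,\A_k\setminus\{a^\circ\},h),\qquad(\bar\nu^0_k,\A_k,h),\qquad(\bar\nu^1_k,\A\setminus\A_k,h).
\]
Add users with zero utility until the membership law is $\nu^\star:=\frac1{4K}\sum_{i,j}(\nu^i_j+\bar\nu^i_j)$. This is possible because a component has mass at most $\nu(S)/(8K)$ at $S$, and each of the $4K$ listed measures is used at most twice.

The mass-weighted margins of population $(k,a^\circ)$ and the null population differ at $S$ by exactly
\[
\kappa\,\xi_k(S)\bigl(\one_{\A_k}(a)-\one_{\A_k}(b)\bigr).
\]
In particular, all the populations share their membership law and their margins on intersections of at most $d+1$ groups.

\emph{Transcripts.}
Fix the learner's randomness and the history. An outcome for the next user specifies a result ``$a$ beats $b$'' and an event $Q$ fixing at most $r$ memberships. Its probability is $\frac12\nu^\star(Q)+\frac12\E[\one\{S\in Q\}M^U_{ab}]$. This differs from its null probability by at most $\frac\kappa2|\xi_k(Q)|$, which is zero if $r\le d+1$.

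Now let $1\le d<r\le(K-1)/64$. The outcomes in which the lower-indexed alternative wins are the leaves of a membership decision tree of depth at most $r$, and so are the remaining outcomes. Under each of $\nu^i_k$ and $\bar\nu^i_k$, membership in $k$ is fixed and the other $K-1$ memberships are exchangeable. Answers to adaptively chosen distinct coordinates among these have the same law as answers to fixed ones. The cited theorem, applied to the unbarred pair and to the barred pair, gives $\sum_Q|\xi_k(Q)|\le4\zeta$ over the leaves of each tree. One user's outcome thus has total variation distance at most $2\kappa\zeta\le\zeta$ from its null law. In both cases, the law of $\pihat$ is within $T\zeta$ of its null law.

\emph{Welfare.}
In population $(k,a^\circ)$, serving $a^\circ$ shows that $p_kW_k^\star\ge\kappa/f(1)$. The barred components lie outside group $k$. Hence every policy satisfies
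\[
\frac{W_k(\pi)}{W_k^\star}\le\Phi_{k,a^\circ}(\pi):=\theta_hY_k(\pi)+\sum_S\nu^1_k(S)\,\pi(a^\circ\mid S),
\]
where
\[
Y_k(\pi):=\sum_{S\ni k}\Bigl[\nu^1_k(S)\,\pi(\A_k\mid S)+\sum_{j\in S\setminus\{k\}}\nu^0_j(S)\,\pi(\A_j\mid S)\Bigr]\le K.
\]
If $j\in S$ and $|S|=s$, then $\nu^i_j(S)=\rho^i(s)/\binom{K-1}{s-1}$. The blocks are disjoint, so
\begin{align*}
\frac1K\sum_kY_k(\pi)
&=\frac1K\sum_{s=1}^K\sum_{|S|=s}\frac{\rho^1(s)+(s-1)\rho^0(s)}{\binom{K-1}{s-1}}\sum_{j\in S}\pi(\A_j\mid S)\\
&\le\sum_{s=1}^K\frac{\rho^1(s)+(s-1)\rho^0(s)}s=1-2E_d,
\end{align*}
by \eqref{eq:dual}. For every $\pi$, the average of $\Phi_{k,a^\circ}(\pi)$ over $(k,a^\circ)$ is therefore at most $\theta_h(1-2E_d)+1/N$. For some $(k,a^\circ)$, the null expectation of $\Phi_{k,a^\circ}(\pihat)$ obeys the same bound. Since $0\le\Phi_{k,a^\circ}\le K+1$, passing to population $(k,a^\circ)$ adds at most $(K+1)T\zeta$.
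\end{proof}

\section{Polynomial estimates}
\label{app:poly}

\subsection{Two standard tools}
The Fej\'er polynomial $F_n$ has degree $n-1$ and is defined by
\[
F_n(\Delta\sin^2\vartheta)=\frac{\sin^2(n\vartheta)}{n^2\sin^2\vartheta}.
\]
With $z=\Delta/n^2$, it satisfies
\begin{equation}
F_n(0)=1,\qquad0\le F_n(t)\le\min\{1,z/t\}\ \text{ on }(0,\Delta],\qquad F_n(t)\ge4/\pi^2\ \text{ on }[0,z].
\label{eq:fejer}
\end{equation}
For the last bound, take $\vartheta\in[0,\pi/2]$. Then $\sin\vartheta\le1/n$ implies $n\vartheta\le\pi/2$, so $\sin(n\vartheta)\ge\frac2\pi n\sin\vartheta$.

Next, let $\epsilon_d$ be the minimum of $\max_{i\in\{1,\ldots,\Delta\}}|p(i)|$ over polynomials $p$ of degree at most $d$ with $p(0)=1$. For $\epsilon\in[2^{-\Delta},1/3]$, the least degree that approximates OR on $\Delta$ bits within $\epsilon$ is $\Theta(\sqrt{\Delta\log(1/\epsilon)})$ \citep{bcwz,dw}. By symmetrization, the same holds for polynomials in the Hamming weight. Consequently, there are universal $c_0,C_0>0$ with
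\begin{equation}
\epsilon_d\le3e^{-c_0d^2/\Delta}\quad(d\le\Delta),\qquad\epsilon_d\ge\tfrac13e^{-C_0d^2/\Delta}\quad(d<\Delta).
\label{eq:or}
\end{equation}
For the upper bound, divide an approximation of $1-\mathrm{OR}$ by its value at zero, or take $p=1$ if the bound exceeds one. For the lower bound, the $\Delta$th difference of $p$ vanishes, which gives $\epsilon_d\ge2^{-\Delta}$. So either $\epsilon_d>1/3$ or the degree bound applies with $\epsilon=\epsilon_d$.

\subsection{Proof of Lemma~\ref{lem:profiles}}
For $r=1$, take $g=1$. For $r=\Delta$, take $g(i)=\prod_{l=1}^{\Delta-1}(1-i/l)$. These are unsigned and have costs $\Delta$ and $1$.

For $r=2$, take $g(i)=1-\lambda i$ with $\lambda=1/\sqrt{2\Delta}$. Then $w_i\le\lambda+\max\{0,1-\lambda(i+1)\}$, so $\sum_iw_i\le\lambda\Delta+1/(2\lambda)=\sqrt{2\Delta}$.

The remaining profiles use the fact that $\sum_{l<i}J(l)$ is a polynomial in $i$ of degree $\deg J+1$ when $J$ is a nonzero polynomial. Sums over $l$ start at zero.

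For $2\le r\le\Delta$, put $n=\lfloor r/2\rfloor\ge r/3$, $z=\Delta/n^2$, and $i_0=\lceil\sqrt z\rceil$. Define
\[
g(i):=1-\frac7{i_0}\sum_{l<i}F_n(l)^2,
\]
which has degree $2n-1\le r-1$ and is nonincreasing on the nonnegative integers. Since $i_0-1\le z$ and $16/\pi^4>1/7$, \eqref{eq:fejer} gives $g(i)\le0$ for $i\ge i_0$. It also gives
\[
\sum_{l<\Delta}F_n(l)^2\le1+\int_0^\infty\min\{1,z/t\}^2\,dt=1+2z.
\]
Therefore $\Gamma\le1+i_0+7(1+2z)/i_0\le9+15\sqrt z\le9+45\sqrt\Delta/r$.

For $r\ge12\sqrt\Delta$, put $d=\lfloor r/4\rfloor\ge r/5$ and $n=\lceil\sqrt\Delta\rceil$, and let $p$ attain $\epsilon_d$. The polynomial $J:=p^2F_n^3$ has degree at most $3r/4\le r-2$. It satisfies $J(0)=1$ and $0\le J(l)\le\epsilon_d^2/l^3$ for $l=1,\ldots,\Delta$. Hence
\[
g(i):=1-\frac{\sum_{l<i}J(l)}{\sum_{l<\Delta}J(l)}
\]
is an unsigned profile. By \eqref{eq:or}, its cost is
\[
\sum_{i<\Delta}g(i)=1+\frac{\sum_{l<\Delta}lJ(l)}{\sum_{l<\Delta}J(l)}\le1+2\epsilon_d^2\le1+18e^{-2c_0r^2/(25\Delta)}.
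\]

\subsection{Proof of Lemma~\ref{lem:recip}}
The best constant approximation is the midpoint of $[1/\Delta,1]$, which gives $E_0$.

An affine function's value at $s$ interpolates its values at $1$ and $\Delta$. The same interpolation of $1/s$ equals $1-(s-1)/\Delta$. Thus $1-2E_1\le1/s+(s-1)/\Delta$, and $s=\lceil\sqrt\Delta\rceil$ gives the second claim.

The third claim is trivial unless $r^2\le\Delta/2$. Let $p$ attain $E:=E_{r-1}\le1/2$, and let $\Lambda$ be the maximum of $|p'|$ on $[1,\Delta]$. We have $|p-\frac12|\le1$ at the integers of this interval, so $|p-\frac12|\le1+\Lambda/2$ throughout it. Markov's inequality for polynomials gives
\[
\Lambda\le\frac{2(r-1)^2}{\Delta-1}\Bigl(1+\frac\Lambda2\Bigr)\le\frac{2r^2}\Delta\Bigl(1+\frac\Lambda2\Bigr),
\]
so $\Lambda\le4r^2/\Delta$. Comparing $p(1)$ with $p(s)$ shows that $1-2E\le1/s+(s-1)\Lambda$. Take $s=\lceil\sqrt\Delta/(2r)\rceil$.

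For the last claim, again let $p$ attain $E=E_{r-1}$, and put $P(s):=1-sp(s)$. Then $\deg P\le r$, $P(0)=1$, and $|P(s)|\le sE$ for $s=1,\ldots,\Delta$. With $n=\lceil\sqrt\Delta\rceil$, the product $PF_n$ has degree at most $9r$, equals one at zero, and has magnitude at most $E$ on $1,\ldots,\Delta$. If $9r<\Delta$, then \eqref{eq:or} gives $E\ge\frac13e^{-81C_0r^2/\Delta}$. Otherwise $\Delta\le81r^2/\Delta$. Since $r<\Delta$, the $\Delta$th difference of $P$ vanishes, so
\[
1\le\sum_{s=1}^\Delta\binom\Delta s\,sE\le4^\Delta E.
\]
Thus $E\ge4^{-81r^2/\Delta}$.

\subsection{The profile for Theorem~\ref{thm:budget}}
\label{app:budget}
The map $g\mapsto\ghat$ is a linear bijection on polynomials of degree at most $r-1$, and it sends $1$ to $K/r$. Let $g_0$ be the polynomial whose transform equals $K/r$ at zero and vanishes on $1,\ldots,r-1$.

Apply Lemma~\ref{lem:estimate} to the diagonal entries with $S=[K]$. For $0\le i<K$, it shows that $g_0(i)$ is the probability that $r-1$ groups drawn without replacement from $K-1$ miss $i$ specified ones. So $g_0$ is nonincreasing on these integers, with $g_0(0)=1$ and $g_0(K-1)=0$. Moreover, $g_0(i)\le e^{-i/z}$ for $z:=K/(r-1)\ge1$.

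Put $\lambda=2\sqrt z$ and $g:=1-\lambda(1-g_0)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $g(i)\le0$ for $\sqrt z\le i<K$. The successive decreases of $g$ sum to $\lambda$. Hence
\[
\lambda\le\Gamma\le1+\lceil\sqrt z\rceil+\lambda\le5\sqrt z\le8\sqrt{K/r}.
\]
Finally, $\ghat$ equals $K/r$ at zero and $(1-\lambda)K/r$ on $1,\ldots,r-1$. Each row in \eqref{eq:V} thus has absolute sum at most $2\lambda K/r\le\Gamma K$, so $V\le K$.

\end{document}
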